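\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\av}{\operatorname{Av}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{List-Decodable Linear Regression from Few Samples,\\ With and Without Certificates}
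\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a subexponential-time algorithm for list-decodable linear regression that needs neither a sum-of-squares certificate nor light tails.

The input is a system of linear equations in $\R^d$. An $\alpha$ fraction have coefficients drawn from a distribution $D$ and are solved by $\ell^*$. The others are arbitrary. Suppose that $D$ has $2+\eps$ bounded moments and gives mass at most $\beta<\alpha$ to every slab of some fixed width around the origin. From $O(d^{1+\eps/2})$ samples and in time $\exp(d^{1-\Omega(\eps\alpha^2)})$, we find $O(1/(\alpha-\beta))$ vectors, one of which is close to $\ell^*$. The threshold $\beta<\alpha$ is information-theoretically necessary.

For certifiably anti-concentrated $D$, we extend the theorem of Karmalkar, Klivans and Kothari to a full trade-off. For every $r$, time $\exp(\tilde O(r))$ and $\tilde O(d(d/r)^{m-1})$ samples suffice, where $m$ is the degree of the polynomial in the certificate. For the standard Gaussian, the trade-off holds with $m=\lfloor1/\alpha\rfloor$.

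Lower bounds against low-degree polynomials match the whole Gaussian curve up to a logarithm when $1/\alpha$ is not an integer. They also match the saving $\eps\alpha^2$ in the first result up to a constant factor.
\end{abstract}

\section{Introduction}

This paper is about solving a system of linear equations when most of the equations were written by an adversary. Such a system can have several equally plausible solutions, so the aim is a short list that contains the true one. This is the list-decodable model of learning~\cite{BBV08,CSV17}.

Karmalkar, Klivans and Kothari~\cite{KKK19} and Raghavendra and Yau~\cite{RY20} found the first polynomial-time algorithms for the problem. The main theorem of~\cite{KKK19} assumes a degree $k$ sum-of-squares (SoS) certificate that the inlier distribution is anti-concentrated. It produces a list of size $O(1/\alpha)$ from $(kd)^{O(k)}$ samples in time $(kd)^{O(k^2)}$. Bakshi and Kothari~\cite{BK21} improved the dependence on the accuracy, and Ivkov and Kothari~\cite{IK22} obtained exact recovery with unknown covariance. Bakshi, Kothari, Rajendran, Tulsiani and Vijayaraghavan~\cite{BKRTV24} found certificates for some light-tailed distributions without rotational symmetry, at quasi-polynomial cost.

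These algorithms share two restrictions. The first is the need for a certificate, which the known constructions derive from control of many moments. Even for the easier task of certifying moment bounds, the general results concern subgaussian or log-concave distributions~\cite{DHPT25,Sto26}. With only a few moments, the known guarantees lose a power of the dimension~\cite{HT26}. The second restriction is the sample size, at least $d^{\poly(1/\alpha)}$. For Gaussians, $O(d/\alpha^3)$ samples determine the answer, although statistical query lower bounds indicate that polynomial time needs many more~\cite{DKPPS21}. For general heavy-tailed inliers, or for Gaussian inliers with small $\alpha$ and $d^{1.1}$ samples, we know of no earlier algorithm that runs in time $2^{o(d)}$.

We show that both restrictions can be lifted together in subexponential time, and we give evidence that this cost cannot be avoided.

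\subsection{Our Results}

We use the noiseless model of the main theorem of~\cite{KKK19}.

\begin{model}
Let $0<\alpha\le1/2$ and $\|\ell^*\|\le1$. A sample from $\Lin_D(\alpha,\ell^*)$ consists of $n$ pairs $(x_i,y_i)\in\R^d\times\R$. On an unknown set $\cI$ of $\alpha n$ \emph{inliers}, the $x_i$ are i.i.d.\ from $D$ and $y_i=\ip{x_i,\ell^*}$. The other pairs are arbitrary and may depend on the inliers. An algorithm \emph{list-decodes to error $\eta$} if, with probability at least $0.99$, its output contains a vector within distance $\eta$ of $\ell^*$.
\end{model}

The parameters $\alpha,\beta,\delta,\eps$ and the polynomial $p$ below are fixed, and $d$ is large in terms of them. The letters $C,c$ denote positive constants that may depend on these parameters, but not on $d,n,r,\eta$. Constants hidden by $O(\cdot)$ in exponents are absolute.

Our main result assumes only a moment bound and ordinary anti-concentration.

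\begin{theorem}[List-Decoding without Certificates]\label{thm:heavy}
Let $0<\eps\le1$, $\delta>0$ and $\beta<\alpha$. Suppose that for every unit vector $v$,
\[
\E_{x\sim D}|\ip{x,v}|^{2+\eps}\le1\qquad\text{and}\qquad\Pr_{x\sim D}[|\ip{x,v}|\le\delta]\le\beta .
\]
Given $n\ge Cd^{1+\eps/2}$ samples from $\Lin_D(\alpha,\ell^*)$, one can list-decode to any error $\eta$, with a list of size $4/(\alpha-\beta)$, in time
\[
\exp\big(d^{\,1-c_0\eps\alpha^2}\big)\cdot\poly(n,\log(1/\eta)).
\]
Here $c_0>0$ is an absolute constant.
\end{theorem}

The algorithm knows nothing about $D$ except these parameters. The condition $\beta<\alpha$ is the fixed-width form of the identifiability condition in~\cite[Proposition 2.4]{KKK19}. At $\beta=\alpha$, lists of size $d$ can be necessary~\cite[Theorem 6.1]{KKK19}.

When a certificate is available, we obtain every running time from polynomial to exponential.

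\begin{definition}\label{def:cert}
$D$ is \emph{$(m,k)$-certified} if there is a univariate polynomial $p$ of degree $m$ with $p(0)=1$, and a degree $k$ SoS proof that $\|v\|^2\le1$ implies $\|v\|^2\,\E_{x\sim D}\,p(\ip{x,v})^2\le\alpha/10^4$.
\end{definition}

The hypothesis of~\cite[Theorem 1.5 and Definition 5.1]{KKK19} includes this inequality with right-hand side $\alpha^2\eta^2/10$. It therefore implies Definition~\ref{def:cert}, with $m<k/2$, whenever $\alpha\eta^2\le10^{-3}$.

\begin{theorem}[Trading Samples for Time]\label{thm:cert}
Let $D$ be $(m,k)$-certified and let $2\le r\le d$ be even. Given
\[
n\ge C\,d\,(d/r)^{m-1}\log(ed/r)
\]
samples from $\Lin_D(\alpha,\ell^*)$, one can list-decode to any error $\eta$, with a list of size $4/\alpha$, in time $d^{O(k)}(ed/r)^{O(r)}\poly(n,\log(1/\eta))$.
\end{theorem}

At $r=2$ this is the theorem of~\cite{KKK19} with time $d^{O(k)}$ in place of $d^{O(k^2)}$, and with a hypothesis that does not depend on $\eta$. At the other end, for every $\gamma>0$, it gives time $2^{\gamma d}$ from $O_\gamma(d)$ samples.

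The known Gaussian certificates have $m$ of order at least $1/\alpha^2$. A direct argument does better.

\begin{theorem}[The Gaussian Curve]\label{thm:gauss}
For $D=\cN(0,I)$, the conclusion of Theorem~\ref{thm:cert} holds for every even $2\le r\le d$, with $m=\lfloor1/\alpha\rfloor$ and $k=O(m)$.
\end{theorem}

Our lower bounds are against polynomials of degree $r$, the usual proxy for algorithms that run in time $\exp(\tilde O(r))$~\cite{KWB19}.

\begin{theorem}[Low-Degree Lower Bound]\label{thm:lower}
Let $(s,m)$ be $(1,\lceil1/\alpha\rceil-1)$ or $(1/2,\lfloor1/(4\alpha^2)\rfloor)$. There are distributions $\mathbb P,\mathbb Q$ on samples of size $n$ with the following properties.
\begin{enumerate}
\item With probability $1-o(1)$, $\mathbb P$ is a sample from $\Lin_D(\alpha,\ell^*)$, where $\ell^*$ is a random unit vector and $D=\cN(0,I-(1-s)\ell^*\ell^{*\top})$. For $n\ge Cd$, list-decoding to a small constant error distinguishes $\mathbb P$ from $\mathbb Q$.
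\item If $r\le cd$ and $n\le cd(d/r)^{m-1}$, then every polynomial $f$ of degree at most $r$ satisfies $|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le0.1\sqrt{\operatorname{Var}_{\mathbb Q}f}$.
\end{enumerate}
\end{theorem}

The case $s=1$ matches Theorem~\ref{thm:gauss} for all $r\le cd$, up to the logarithm, when $1/\alpha$ is not an integer. The case $s=1/2$ indicates that the distributions of Theorem~\ref{thm:heavy} require time $\exp(d^{1-O(\eps\alpha^2)})$, however many samples are available (Remark~\ref{rem:heavy}).

\begin{remark}[Scope]
We do not treat label noise, and our hypotheses require $D$ to be well conditioned. Theorem~\ref{thm:lower} is evidence of hardness and not a bound on all algorithms. Low-degree predictions are known to fail for some subspace recovery problems~\cite{JV26}.
\end{remark}

\section{Overview of the Techniques}

\paragraph{Constant progress is enough.}
It suffices to find a list, even a long one, with an element within distance $\lambda<1$ of $\ell^*$. We can then recenter, rescale, repeat and prune. Related iterations appear in~\cite{RY20,DKKLP25}. Pruning examines only finitely many explicit candidates, so it can use anti-concentration without a certificate.

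\paragraph{Atoms violate Stein's identity.}
For Theorem~\ref{thm:heavy}, we keep a Gaussian guess $\cN(\mu,\Sigma)$ for $\ell^*$. The true vector solves $\alpha n$ equations exactly. If $\mu$ is far from $\ell^*$, a draw from the guess does not behave like this. Stein's method~\cite{Ste72} turns the discrepancy into a vector field $G$ with
\[
\ip{G(\ell^*),\ell^*-\mu}-\ip{\nabla G(\ell^*),\Sigma}\ge\alpha/8 .
\]
From $G(\ell^*)$ and $\nabla G(\ell^*)$ we would get a quadratic function that separates $\ell^*$ from the guess. An online learner would then converge.

\paragraph{Evaluating a field at an unknown point.}
Among $\exp(O(d/V))$ random vectors, which we call \emph{experts}, some are distributed essentially as $\ell^*+\cN(0,\Theta(V/d)I)$. This noise is much longer than $\ell^*$. We show that such an expert can still estimate the quadratic function, after a deconvolution. The variance is governed by the average of $|\ip{x_i,x_j}|^3$, and $2+\eps$ moments make this average small enough. The argument is in the spirit of mean-field approximation for functions with low-complexity gradients~\cite{CD16,Eld18}.

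\paragraph{Paying for the experts once.}
The learner needs $V^{\Theta(1/\alpha^2)}$ rounds, so guessing a good expert in each round would cost more than brute force. Instead, we group the experts by their answers and let each branch of the search keep only its own group. The ball-growing method of Awerbuch and Peleg~\cite{AP90} keeps the good experts together and duplicates few experts. The entire search tree then has size polynomial in the number of experts.

\paragraph{Damping a certificate.}
A certificate of degree $2m$ fails on a small sample, because one point dominates the empirical average in its own direction. For Theorem~\ref{thm:cert}, we multiply $p(\ip{x,v})^2$ by $(1-\ip{x,v}^2/\|x\|^2)^r$. This does not change its value on the hyperplane $\ip{x,v}=0$. It lowers the norm of the associated matrix from $d^m$ to $(d/r)^m$, and matrix concentration gives the sample bound. We finish with the rounding by votes of~\cite{KKK19}. Curves of this shape are known for random constraint satisfaction and tensor PCA~\cite{RRS17,BGL17,WEM19,Has20}, and our use of high symmetric tensor powers follows that work.

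\section{Preliminaries}

We count arithmetic operations over the reals and treat convex programs as solved exactly. The letter $g$ denotes a standard Gaussian.

\paragraph{Pseudo-expectations.}
Let $\cC_k$ be the cone of polynomials $\sigma_0+\sigma_1(1-\|v\|^2)$, where $\sigma_0,\sigma_1$ are sums of squares and both terms have degree at most $k$. A degree $k$ SoS proof that $f\ge0$ on the unit ball means that $f\in\cC_k$. Note that $\cC_k\cC_{k'}\subseteq\cC_{k+k'}$.

A \emph{pseudo-expectation} of degree $k$ is a linear functional $\pE$ on polynomials of degree at most $k$ that is nonnegative on $\cC_k$ and has $\pE1=1$. One can optimize over these in time $\poly\binom{d+k}{k}$. For $q$ in the cone, $(\pE qf)^2\le\pE q\cdot\pE qf^2$ when the degrees permit. By the Markov--Luk\'acs theorem, if $F\ge0$ on $[0,1]$ has degree $j$, then $F(\|v\|^2)\in\cC_{2j}$. See~\cite[Section 3]{KKK19}.

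\paragraph{Slabs.}
A \emph{slab} is a set $\{x:\ip{x,v}\in J\}$, where $J$ is an interval, possibly empty or all of $\R$. Slabs have VC dimension $O(d)$. So on $N$ samples, their Rademacher average and the expected largest error of their empirical probabilities are $O(\sqrt{d/N})$~\cite[Chapter 8]{Ver18}. We call this the VC bound.

\paragraph{Gaussian facts.}
We use the Poincar\'e inequality $\operatorname{Var}f(\theta)\le\tau^2\E\|\nabla f(\theta)\|^2$ for $\theta\sim\cN(\ell,\tau^2I)$. For jointly Gaussian $X,Y$, Gaussian interpolation gives
\begin{equation}\label{eq:cov}
|\operatorname{Cov}(f_1(X),f_2(Y))|\le\|f_1'\|_\infty\|f_2'\|_\infty|\operatorname{Cov}(X,Y)|.
\end{equation}
Let $h_j(t)=\E(t+\mathrm ig)^j/\sqrt{j!}$ be the orthonormal Hermite polynomials, and let $K_m(a,b)=\sum_{j=0}^mh_j(a)h_j(b)$.

\begin{fact}\label{fact:hermite}
For $0\le s\le1$ we have $\E h_j(\sqrt s\,g)^2\le1$. For $s=1/2$ this expectation equals $\binom{2j}{j}4^{-j}\le(j+1)^{-1/2}$.
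\end{fact}
\begin{proof}
Mehler's formula gives $\sum_jz^jh_j(t)^2=(1-z^2)^{-1/2}e^{zt^2/(1+z)}$. Its expectation at $t=\sqrt s\,g$ is $(1-z)^{-1/2}(1-(2s-1)z)^{-1/2}$. Compare coefficients, using $|2s-1|\le1$.
\end{proof}

\paragraph{Matrices.} We use the matrix Chernoff bound and two further results.

\begin{fact}[\cite{Tro12}]\label{fact:tropp}
For independent random symmetric matrices $X_i$ and a fixed symmetric $H$, we have $\E\tr\exp(H+\sum_iX_i)\le\tr\exp(H+\sum_i\log\E e^{X_i})$.
\end{fact}

\begin{fact}[Online Learning with Matrices~\cite{KST12}]\label{fact:online}
Let $\mathcal X$ be a compact convex set of symmetric $(d+1)\times(d+1)$ matrices of trace norm at most $2$, and fix $T$ and $\Lambda$. There is a deterministic rule that chooses $Z_t\in\mathcal X$ from $A_1,\dots,A_{t-1}$ by solving a convex program, with the following guarantee. If all $\|A_t\|_{\rm op}\le\Lambda$, then $\sum_{t\le T}\ip{A_t,Z-Z_t}\le O(\Lambda\sqrt{T\log d})$ for every $Z\in\mathcal X$.
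\end{fact}

\section{From Rough Lists to Accurate Lists}

This section contains the reduction that all three algorithms share.

Let $\cK\subseteq[0,1]^n$ be compact and convex. Its \emph{fair point} maximizes $\sum_i\log a_i$ over $a\in\cK$, where the sum omits coordinates that vanish on all of $\cK$. This is proportional fairness~\cite{Kel97}. It takes the place of maximal uniformity in~\cite{KKK19}. The derivative of the objective toward any $b\in\cK$ is nonpositive, so
\begin{equation}\label{eq:fair}
\sum_{i:\,b_i>0}b_i/a_i\le n\qquad\text{for all }b\in\cK .
\end{equation}

\begin{lemma}\label{lem:cluster}
Given $\rho,\gamma>0$ and a finitely supported distribution $\pi$, one can compute at most $1/\gamma$ points with the following property. If $\pi$ has mass at least $\gamma$ within distance $\rho$ of $\ell^*$, then one of the points is within $5\rho$ of $\ell^*$.
\end{lemma}
\begin{proof}
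Call a support point popular if its ball of radius $2\rho$ has mass at least $\gamma$. Output a maximal set of popular points at pairwise distances greater than $4\rho$. Their balls are disjoint. Any support point within $\rho$ of $\ell^*$ is popular, so it is within $4\rho$ of an output.
\end{proof}

For $\beta<\alpha$, call the inliers \emph{$(\beta,\delta,\Gamma)$-spread} if, for every unit $v$, at most a $\beta$ fraction of them have $|\ip{x_i,v}|\le\delta$, and at most an $(\alpha-\beta)/4$ fraction have $|\ip{x_i,v}|>\Gamma$.

Fix the covariates. An \emph{$(M,\lambda)$-step} is a procedure that receives labels and outputs at most $M$ points. Whenever the inliers are labeled by a vector in the unit ball, one output must be within $\lambda<1$ of that vector. The guarantee covers all such labelings, so the sample can be reused.

\begin{lemma}\label{lem:reduce}
Suppose the inliers are $(\beta,\delta,\Gamma)$-spread, and let $j=\lceil\log(10\Gamma/\delta)/\log(1/\lambda)\rceil$. Using an $(M,\lambda)$-step, one can find at most $2/(\alpha-\beta)$ points, one of them within $\eta$ of $\ell^*$. The number of calls and the remaining work are at most $C\poly(n,M^j)\log(2/\eta)$.
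\end{lemma}
\begin{proof}
Put $\gamma=\alpha-\beta$, and start from the list $\{0\}$. Suppose we hold at most $2/\gamma$ points, one of them within $s$ of $\ell^*$. We show how to halve $s$.

Around each point $z$, run the step with the labels $(y_i-\ip{x_i,z})/s$, and continue recursively to depth $j$. The resulting list contains a point $z^*$ within $s'=\lambda^js\le s\delta/(10\Gamma)$ of $\ell^*$.

Say that $z$ \emph{fits} $i$ if $|y_i-\ip{x_i,z}|\le\Gamma s'$. Let $a$ be the fair point of the convex hull of the fit indicators of the list elements. Thus $a_i=\Pr_{z\sim\pi}[z\text{ fits }i]$ for a distribution $\pi$ on the list. The point $z^*$ fits a set $\cI^*$ of at least $(1-\gamma/4)\alpha n$ inliers. By \eqref{eq:fair} and Cauchy--Schwarz,
\[
\sum_{i\in\cI}a_i\ge|\cI^*|^2/n\ge(\beta+\gamma/2)|\cI| .
\]
A point farther than $\Gamma s'/\delta$ from $\ell^*$ fits at most $\beta|\cI|$ inliers. Hence $\pi$ has mass at least $\gamma/2$ within $\Gamma s'/\delta\le s/10$ of $\ell^*$. Now apply Lemma~\ref{lem:cluster}.
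\end{proof}

If the step is randomized and succeeds with probability $1/2$, we repeat each call $C\log\log(10/\eta)$ times and take the union of the outputs. All the calls that lead to $\ell^*$ then succeed with probability at least $0.999$.

\section{Algorithm for Anti-Concentrated Inliers with Heavy Tails}

In this section we prove Theorem~\ref{thm:heavy} by constructing a step with $\lambda=1/2$.

\subsection{Trimming the sample}

For a set $S\subseteq[n]$, write $\av_i=\frac1n\sum_{i\in S}$ and $\av_{i,j}=\frac1{n^2}\sum_{i,j\in S}$.

\begin{lemma}\label{lem:trim}
With probability at least $0.995$, the inliers are $(\frac{\alpha+\beta}2,\delta,C)$-spread, and we can compute from the covariates a set $S$ with $|S\cap\cI|\ge0.97|\cI|$ and
\begin{equation}\label{eq:trim}
\max_{i\in S}\|x_i\|^2\le100d,\qquad\av_ix_ix_i^\top\preceq CI,\qquad\av_{i,j}|\ip{x_i,x_j}|^3\le Cd^{2-\eps/4}.
\end{equation}
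\end{lemma}
\begin{proof}
The moment bound gives $\E xx^\top\preceq I$. The inliers are therefore spread, by Chebyshev's inequality and the VC bound.

Call $x$ short if $\|x\|^2\le100d$. This has probability at least $0.99$. For independent $x,x'\sim D$, the moment bound gives
\[
\E\big[\ip{x,x'}^4;\ x,x'\text{ short}\big]\le(100d)^{2-\eps}(100d)^{1+\eps/2}\le Cd^{3-\eps/2}.
\]
Let $\cK$ consist of the vectors $a\in[0,1]^n$, supported on short points, with
\[
\sum_ia_ix_ix_i^\top\preceq nI,\qquad\Big\|\sum_ia_ix_i^{\otimes4}\Big\|^2=\sum_{i,j}a_ia_j\ip{x_i,x_j}^4\le Cn^2d^{3-\eps/2}.
\]
This set is convex. With probability at least $0.998$, at least $0.98|\cI|$ inliers are short and their indicator lies in $\cK$. The first constraint follows from the matrix Chernoff bound. The second follows from Markov's inequality, because the diagonal terms contribute at most $n(100d)^4$ and $n\ge d^{1+\eps/2}$.

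Let $a$ be the fair point of $\cK$, and let $S=\{i:a_i\ge\alpha/100\}$. By \eqref{eq:fair}, $S$ misses at most $\alpha n/100$ short inliers. The constraints of $\cK$ give $\av_ix_ix_i^\top\preceq CI$ and $\av_{i,j}\ip{x_i,x_j}^4\le Cd^{3-\eps/2}$. Also $\av_{i,j}\ip{x_i,x_j}^2=\|\av_ix_ix_i^\top\|_F^2\le Cd$. Cauchy--Schwarz now gives the bound on cubes.
\end{proof}

\subsection{A separating quadratic and how to estimate it}

Set
\[
m=\lceil(480/\alpha)^2\rceil,\qquad V=d^{\eps/(100m)},\qquad\tau^2=\frac V{200d},\qquad\Lambda=V^{m+1}.
\]
We use the following test functions, which are constructed in Appendix~\ref{app:test}.

\begin{lemma}\label{lem:test}
Given $\sigma\ge0$, $|z|>\delta/2$ and $0\le b\le V/2$, one can compute a smooth function $\phi$ such that $\phi,\phi',\phi''$ are bounded in absolute value by $C\Lambda/(1+\sigma^2)$, and $\chi(u)=\E\phi(u+\sqrt b\,g)$ satisfies
\[
u\chi(u)-\sigma^2\chi'(u)\ge e^{-z^2/(2V)}\mathbf 1[u=z]-\alpha/8\qquad\text{for all }u\in\R .
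\]
\end{lemma}

A \emph{state} is a pair $(\mu,\Sigma)$ with $\Sigma\succeq0$ and $\|\mu\|^2+\tr\Sigma\le1$. Given a state and $i\in S$, put $z_i=y_i-\ip{x_i,\mu}$ and $\sigma_i^2=x_i^\top\Sigma x_i$. If $|z_i|>\delta/2$, take $\phi_i,\chi_i$ from Lemma~\ref{lem:test} with $b=\tau^2\|x_i\|^2$. Otherwise let $\phi_i=\chi_i=0$. Define
\[
G(\theta)=\av_i\,x_i\,\phi_i(\ip{x_i,\theta-\mu}),\qquad
H(\theta)=\nabla G(\theta)=\av_i\,x_ix_i^\top\phi_i'(\ip{x_i,\theta-\mu}).
\]
By \eqref{eq:trim}, $\|G(\theta)\|$ and $\|H(\theta)\|_{\rm op}$ are at most $C\Lambda$ for every $\theta$. Let $\bar G,\bar H$ be their means under $\theta\sim\cN(\ell^*,\tau^2I)$. Put $w=\ell^*-\mu$. We measure matrices in the Euclidean norm given by
\[
\|A\|_\Sigma^2=\tau^2\|A\|_F^2+\ip{A,\Sigma}^2 .
\]

\begin{lemma}\label{lem:estimate}
Let $\theta\sim\cN(\ell^*,\tau^2I)$ and $\zeta=CV^{m+2}d^{-\eps/8}$. The following hold for every state.
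\begin{enumerate}
\item If $\|w\|>1/2$, then $\ip{\bar G,w}-\ip{\bar H,\Sigma}\ge\alpha/8$.
\item $\E\|H(\theta)-\bar H\|_\Sigma^2\le\zeta^2$.
\item For a fixed matrix $\hat H$, the vector $b(\theta)=G(\theta)-\hat H(\theta-\mu)$ has mean $\bar b=\bar G-\hat Hw$, and $\E\|b(\theta)-\bar b\|^2\le\zeta^2+\|\hat H-\bar H\|_\Sigma^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) With $u_i=\ip{x_i,w}$, the left side equals $\av_i[u_i\chi_i(u_i)-\sigma_i^2\chi_i'(u_i)]$. Every inlier has $u_i=z_i$. Since the inliers are spread, at most half of them have $|z_i|\le\delta/2$. By \eqref{eq:trim}, at most $Cn/V$ points of $S$ have $u_i^2>V$. So at least $0.45\alpha n$ inliers in $S$ have $\delta/2<|z_i|\le\sqrt V$. By Lemma~\ref{lem:test}, the average is at least $0.45e^{-1/2}\alpha-\alpha/8\ge\alpha/8$.

(2) The Gaussians $\ip{x_i,\theta}$ and $\ip{x_j,\theta}$ have covariance $\tau^2\ip{x_i,x_j}$. Expanding the squares and using \eqref{eq:cov} and \eqref{eq:trim}, we get
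\begin{align*}
\tau^2\E\|H(\theta)-\bar H\|_F^2&\le C\Lambda^2\tau^4\av_{i,j}|\ip{x_i,x_j}|^3\le C\Lambda^2V^2d^{-\eps/4},\\
\operatorname{Var}\ip{H(\theta),\Sigma}&\le C\Lambda^2\tau^2\av_{i,j}|\ip{x_i,x_j}|\le C\Lambda^2Vd^{-1/2}.
\end{align*}
The second line uses $\sigma_i^2\|\phi_i''\|_\infty\le C\Lambda$.

(3) The Jacobian of $b$ is $H(\theta)-\hat H$. The Poincar\'e inequality bounds the variance by $\tau^2\E\|H(\theta)-\hat H\|_F^2$. Split this into variance and bias, and use (2).
\end{proof}

\subsection{Searching with a single pool of experts}

\begin{lemma}[Ball Growing, after~\cite{AP90}]\label{lem:cover}
Consider a multiset of $N\le W$ points in a metric space, a number $\rho>0$ and an integer $T\ge1$. One can compute groups of points, of total size at most $W^{1/T}N$, such that every nonempty subset of diameter at most $\rho$ lies in some group. Each group lies within distance $T\rho$ of one of its members, called its center.
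\end{lemma}
\begin{proof}
Pick a remaining point, and let $B_j$ consist of the remaining points within $j\rho$ of it. Some $0\le j<T$ has $|B_{j+1}|\le W^{1/T}|B_j|$. Output $B_{j+1}$, delete $B_j$, and repeat. The deleted sets are disjoint, which gives the size bound. A set of diameter at most $\rho$ lies in the group that is output when its first point is deleted.
\end{proof}

We identify a state with the matrix
\[
Z=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix}.
\]
These are exactly the positive semidefinite matrices with corner entry $1$ and trace at most $2$. So Fact~\ref{fact:online} applies to them, and we use it with norm bound $C\Lambda$. For a sufficiently large constant $C'$, set
\[
T=\lceil C'\Lambda^2\log d\rceil,\qquad W=\lceil8d^4e^{1/(2\tau^2)}\rceil,\qquad\zeta_1=4\sqrt T\zeta,\qquad\zeta_2=80T^2\zeta .
\]
By the choice of $V$,
\begin{equation}\label{eq:small}
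T\zeta_1\le T\zeta_2\le CV^{7m+8}d^{-\eps/8}\log^3d=o(1).
\end{equation}

\begin{alg}[A Step without Certificates]\label{alg:heavy}\mbox{}
\begin{description}
\item[Given:] The equations in $S$.
\item[Output:] A list that contains a vector within $1/2$ of $\ell^*$.
\item[Operation:] Draw $W$ independent experts from $\cN(0,\tau^2I)$ and place them at the root of a tree. Repeat the following $T$ times at every leaf.
\begin{enumerate}
\item Let $(\mu,\Sigma)$ be the learner's state on the path to this leaf. Add $\mu$ to the output.
\item Each expert $\theta$ at the leaf answers $H(\theta)$. Group the experts by Lemma~\ref{lem:cover}, with the norm $\|\cdot\|_\Sigma$ and $\rho=2\zeta_1$. Make a child for each group. It records its center's answer, with entries rounded to multiples of $d^{-3}$, as $\hat H$.
\item At each child, each expert answers $b(\theta)$. Group them with the Euclidean norm and $\rho=2\zeta_2$. Make a grandchild for each group. It records its center's answer, rounded in the same way, as $\hat b$.
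\item At each grandchild, give the learner the symmetric matrix $A$ defined by
\[
(1,\ell)^\top A\,(1,\ell)=\ip{\hat b,\ell-\mu}+(\ell-\mu)^\top\hat H(\ell-\mu).
\]
\end{enumerate}
\end{description}
\end{alg}

A \emph{history} is a sequence of at most $2T$ rounded records $\hat H,\hat b,\hat H,\dots$. It determines the state and the next question. Call it \emph{faithful} if each of its records satisfies $\|\hat H-\bar H\|_\Sigma\le4T\zeta_1$ or $\|\hat b-\bar b\|\le4T\zeta_2$, as appropriate. This notion depends on the data and on $\ell^*$, but not on the experts.

\begin{lemma}\label{lem:faithful}
With probability $1-o(1)$, some path of length $2T$ in the tree has a faithful history.
\end{lemma}
\begin{proof}
Let $\nu$ be $\cN(\ell^*,\tau^2I)$ conditioned on $\ip{\theta-\ell^*,\ell^*}\le0$, an event of probability at least $1/2$. The density of $\nu$ is at most $2e^{1/(2\tau^2)}$ times that of $\cN(0,\tau^2I)$. We may therefore regard each expert as drawn from $\nu$ with probability $e^{-1/(2\tau^2)}/2$. With probability $1-o(1)$, this happens at least $d^4$ times. Call the first $d^4$ such experts \emph{genuine}.

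Fix a faithful history. Call an answer to its next question \emph{accurate} if it is within $\zeta_1$ of $\bar H$, or within $\zeta_2$ of $\bar b$, as appropriate. By Lemma~\ref{lem:estimate}, the mean squared errors under $\cN(\ell^*,\tau^2I)$ are at most
\[
\zeta^2=\frac{\zeta_1^2}{16T}\qquad\text{and}\qquad\zeta^2+16T^2\zeta_1^2\le\frac{\zeta_2^2}{16T}.
\]
So a genuine expert is inaccurate with probability at most $1/(8T)$. By the Chernoff bound, more than a $1/(4T)$ fraction of them are inaccurate with probability at most $\exp(-d^4/(24T))$. Faithful records have entries bounded by $C\Lambda$, so there are at most $\exp(CTd^2\log d)$ faithful histories. Since $T\le d^{0.1}$, a union bound covers all of them.

We now build the path by induction. The current node has a faithful history and holds all genuine experts that have been accurate along it. Each of the $2T$ questions removes at most a $1/(4T)$ fraction of the genuine experts, so at least half remain accurate after the next question. Their answers have diameter at most $2\zeta_l$, where $l\in\{1,2\}$ is the type of the question. They therefore lie in a common group. Its center is within $(2T+1)\zeta_l$ of the true value, and rounding adds at most $\zeta$. So this child is faithful.
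\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Condition on Lemma~\ref{lem:trim}, which concerns only the covariates. Fix any labeling of the inliers by a vector $\ell^*$ in the unit ball, and follow a faithful path. Along it, $\|A\|_{\rm op}\le C\Lambda$.

Let $Z^*$ be the state $(\ell^*,0)$. If $\|w\|>1/2$ in some round, then Lemma~\ref{lem:estimate} and \eqref{eq:small} give
\begin{align*}
\ip{A,Z^*-Z}&=\ip{\hat b+\hat Hw,w}-\ip{\hat H,\Sigma}\\
&\ge\ip{\bar G,w}-\ip{\bar H,\Sigma}-2\|\hat b-\bar b\|-\|\hat H-\bar H\|_\Sigma\ \ge\ \alpha/10 .
\end{align*}
If this held in all $T$ rounds, Fact~\ref{fact:online} would give $\alpha T/10\le C\Lambda\sqrt{T\log d}$. That is false for large $C'$. So some output is within $1/2$ of $\ell^*$.

Each level of the tree multiplies the total size of the groups by at most $W^{1/T}$. Every level therefore has total size at most $W^3$. Thus Algorithm~\ref{alg:heavy} is a $(TW^3,1/2)$-step that runs in time $\poly(n,W)$, and $\log W\le Cd^{1-\eps/(100m)}$. Lemma~\ref{lem:reduce}, with $(\alpha+\beta)/2$ in place of $\beta$, completes the proof. For large $d$, one may take $c_0=10^{-8}$.
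\end{proof}

\section{Algorithm for Certifiably Anti-Concentrated Inliers}

In this section we prove Theorems~\ref{thm:cert} and~\ref{thm:gauss}.

\subsection{Damped certificates survive sampling}

Fix a polynomial $p$ of degree at most $m$, a constant $L$, and an even $2\le r\le d$. Define
\[
f_x(t)=p(t)^2\big(1-t^2/\|x\|^2\big)^r\quad\text{if }0<\|x\|^2\le Ld,\qquad f_x=0\quad\text{otherwise}.
\]
Let $D$ have finite moments of order $2m$. Call a linear functional $\cL$ on polynomials in $v$ \emph{admissible} if it is nonnegative on $\cC_{2(r+m)}$, and satisfies $\cL1\le1$ and $\cL\,\E_{x\sim D}\,p(\ip{x,v})^2\le L$.

\begin{lemma}[Sampling]\label{lem:sample}
For every $\xi>0$ there is $C=C(p,m,L,\xi)$ with the following property. Draw $N\ge Cd(d/r)^{m-1}\log(ed/r)$ points from $D$. With probability at least $1-\xi$, every admissible $\cL$ and every slab $B$ satisfy
\[
\frac1N\sum_{i\le N}\mathbf 1_B(x_i)\min\{1,\cL f_{x_i}(\ip{x_i,v})\}\le\cL\,\E_x\big[\mathbf 1_B(x)p(\ip{x,v})^2\big]+\xi .
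\]
\end{lemma}
\begin{proof}
Write $Q(x)=\cL f_x(\ip{x,v})$ and $u=x/\|x\|$. We have $1-\ip{u,v}^2\in\cC_2$ and $1-(1-t^2)^r=t^2\sum_{j<r}(1-t^2)^j$. Hence
\begin{equation}\label{eq:dom}
0\le Q(x)\le\cL\,p(\ip{x,v})^2 .
\end{equation}

\emph{A matrix of small norm.} Adjoin a variable $v_0$ with $v_0^2=1-\|v\|^2$, and let $\bar v=(v,v_0)$. Extend $\cL$ by $\cL(a(v)+v_0b(v))=\cL a$. The extension is nonnegative on squares of polynomials of degree at most $r+m$. Put
\[
\Phi=(m+1)^{-1/2}\big(\bar v^{\otimes r},\dots,\bar v^{\otimes(r+m)}\big),
\]
viewed in the direct sum of the spaces of symmetric tensors. The dimension $\Delta$ of this space satisfies $\log\Delta\le Cr\log(ed/r)$. The matrix $X=\cL[\Phi\Phi^\top]$ is positive semidefinite and has trace at most $1$.

Let $\Pi=I-uu^\top$ on $\R^{d+1}$. Let $R_j$ be the restriction of $(u^\top)^{\otimes j}\otimes\Pi^{\otimes r}$ to symmetric tensors. The $\binom{r+j}j$ rearrangements of $(uu^\top)^{\otimes j}\otimes\Pi^{\otimes r}$ are mutually orthogonal projections, and their quadratic forms agree on symmetric tensors. Therefore
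\[
\|R_j\|_{\rm op}^2\le\binom{r+j}j^{-1}\le j!\,r^{-j}.
\]
Write $p(t)=\sum_jp_jt^j$. Let $R$ act on the $j$th summand as $\sqrt{m+1}\,p_j\|x\|^jR_j$, and add the results. Then $R\Phi=p(\ip{x,v})(\Pi\bar v)^{\otimes r}$, whose squared norm is $f_x(\ip{x,v})$. Put $A_x=R^\top R$, or $A_x=0$ if $f_x=0$. We have shown that
\[
Q(x)=\tr(XA_x),\qquad0\preceq A_x\preceq UI,\qquad U=C(d/r)^m .
\]

\emph{Uniform convergence.} Let $s_i$ be random signs and let $0<\lambda\le1/U$. Then
\[
\E e^{\lambda sA_x}\preceq I+\lambda^2U\,\E A_x\preceq\exp(\lambda^2U\,\E A_x).
\]
Put $Y=\lambda\sum_is_iA_{x_i}-N\lambda^2U\,\E A_x$. Fact~\ref{fact:tropp} and operator monotonicity of the logarithm give $\E\tr e^Y\le\Delta$. We also have $\tr(XY)\le\log(1+\tr e^Y)$, and $\tr(X\,\E A_x)\le L$ by \eqref{eq:dom}. By Jensen's inequality,
\[
\E\sup_{\cL}\frac1N\sum_is_iQ(x_i)\le\lambda UL+\frac{\log(1+\Delta)}{\lambda N}.
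\]
Take $\lambda$ to be a small multiple of $1/U$. For $N\ge CU\log\Delta$, the right side is at most $\xi^2/4$. By the VC bound, so is the Rademacher average of slabs.

Now $\mathbf 1_B\min\{1,Q\}=(\mathbf 1_B+\min\{1,Q\}-1)_+$. Consider the largest excess of the empirical mean of such a function over its true mean. By symmetrization and the contraction principle, its expectation is at most $\xi^2$. It is nonnegative, because $B$ may be empty. Markov's inequality and \eqref{eq:dom} finish the proof.
\end{proof}

\subsection{Rounding}

Given squares of polynomials $q_1(\ell),\dots,q_n(\ell)$ and a degree, consider the convex set
\begin{equation}\label{eq:sdp}
\cK=\{a\in[0,1]^n:\text{some }\pE\text{ of that degree has }a_i\le\pE q_i\text{ for all }i\}.
\end{equation}
Evaluation at $\ell^*$ shows that $\cK$ contains the vector with entries $\min\{1,q_i(\ell^*)\}$.

\begin{alg}[A Step from a Certificate]\label{alg:cert}\mbox{}
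\begin{description}
\item[Given:] The sample, the polynomial $p$, and $r$.
\item[Output:] At most $8/\alpha$ vectors, one of them within $1/2$ of $\ell^*$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Put $q_i(\ell)=f_{x_i}((\ip{x_i,\ell}-y_i)/2)$. Find the fair point $a$ of \eqref{eq:sdp} at degree $\max\{k,2(r+m+1)\}$, and a corresponding $\pE$.
\item Let the vote of $i$ be $z_i=\pE[q_i\ell]/\pE q_i$, or $0$ if $\pE q_i=0$.
\item Apply Lemma~\ref{lem:cluster} to the uniform distribution on the votes, with $\rho=1/10$ and $\gamma=\alpha/8$.
\end{enumerate}
\end{description}
\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Put $\beta_0=\alpha/10^4$. The certificate forces $p$ to be nonconstant. Choose $\delta,\Gamma$ so that $p(t)^2\ge1/2$ for $|t|\le\delta$, and $p(t)^2\ge1$ for $|t|\ge\Gamma$. For unit $v$, the certificate gives
\[
\Pr[|\ip{x,v}|\le\delta]\le2\beta_0,\qquad\Pr[|\ip{x,v}|>\Gamma]\le\beta_0 .
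\]
By the VC bound, the inliers are $(\alpha/2,\delta,\Gamma)$-spread with probability at least $0.999$.

For a random unit $v$, the Paley--Zygmund inequality gives $\Pr_v[\ip{x,v}^2\ge\|x\|^2/(2d)]\ge1/12$. Hence $\Pr[\|x\|^2>2\Gamma^2d]\le12\beta_0$. Also $\Pr[x=0]\le2\beta_0$. Take $L=\max\{1,2\Gamma^2\}$. With probability at least $0.999$, at most $1/8$ of the inliers have $f_{x_i}=0$. Condition on these events and on Lemma~\ref{lem:sample} with $\xi=\beta_0$. None of them involves $\ell^*$.

Let $v=(\ell-\ell^*)/2$. Then
\[
1-\|v\|^2=\tfrac12(1-\|\ell\|^2)+\tfrac12(1-\|\ell^*\|^2)+\tfrac14\|\ell+\ell^*\|^2,
\]
so $\pE$ is also a pseudo-expectation in $v$. By the certificate, $\cL F=\pE[\|v\|^2F]$ is admissible and has $\cL\,\E_xp(\ip{x,v})^2\le\beta_0$. For an inlier, $q_i=f_{x_i}(\ip{x_i,v})$. Lemma~\ref{lem:sample} with $B=\R^d$ and Markov's inequality show that at most $1/4$ of the inliers have $\pE[\|v\|^2q_i]>8\beta_0$.

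Every inlier with $f_{x_i}\ne0$ has $q_i(\ell^*)=1$. By \eqref{eq:fair}, at most $|\cI|/2$ of these have $a_i<\alpha/2$. So at least $|\cI|/8$ inliers avoid all three exceptions. For each of them, Cauchy--Schwarz gives
\[
\|z_i-\ell^*\|^2\le\frac{4\pE[\|v\|^2q_i]}{\pE q_i}\le\frac{64\beta_0}\alpha<\frac1{100}.
\]
Thus Algorithm~\ref{alg:cert} is an $(8/\alpha,1/2)$-step. Its program has size $d^{O(k)}(ed/r)^{O(r)}\poly(n)$. Apply Lemma~\ref{lem:reduce}.
\end{proof}

\subsection{Gaussian inliers}

Here we let the polynomial depend on the label, and we ask only for a small correlation with $\ell^*$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $m=\lfloor1/\alpha\rfloor$ and $K=K_m$, so that $\alpha(m+1)>1$. The inliers are $(\alpha/2,c,C)$-spread by the VC bound. It remains to construct a step with constant $M$ and $\lambda$.

Let $\xi>0$ be a small constant. In this proof, $o(1)$ denotes a quantity that tends to zero with $\xi$, once $d$ and the constant in the sample size are large in terms of $\xi$. We may assume $r\le\xi^3d/2$, since lowering $r$ to this value changes the sample bound by a constant factor. If $\|\ell^*\|\le1/2$, the output $0$ suffices. Otherwise, by trying constantly many rescalings of the labels, we may assume $1-\xi\le\|\ell^*\|\le1$.

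\emph{The program.} Split $[-1/\xi,1/\xi]$ into intervals $J$ of length at most $\xi$, with midpoints $y_J$. Put $\kappa_J=K(y_J,y_J)$ and $p_J(t)=K(y_J,t)/\kappa_J$. If $y_i\in J$, let $q_i(\ell)=f_{x_i}(\ip{x_i,\ell})$, formed with $p_J$ and a large constant $L$. If $y_i$ lies in no interval, let $q_i=0$. Let $a$ and $\pE$ be the fair point of \eqref{eq:sdp} at degree $2(r+2m)$ and its pseudo-expectation.

Since $\E_xp_J(\ip{x,\ell})^2$ is a fixed polynomial in $\|\ell\|^2$, every pseudo-expectation is admissible for large $L$. We condition on Lemma~\ref{lem:sample} for every $J$, with an accuracy that is sufficiently small in terms of $\xi$.

\emph{A lower bound from fairness.} Call an inlier typical if $|y_i|\le1/\xi$ and $d/2\le\|x_i\|^2\le2d$. Write $\kappa_i$ for the value $\kappa_J$ of its interval, and write $\sum'$ for $1/|\cI|$ times a sum over typical inliers.

For a typical inlier, the damping factor at $\ell^*$ is at least $1-\xi$. Also $p_J(y_i)=1-o(1)$, because $|\partial_tK(y,t)|\le C_mK(y,y)$ for $|t-y|\le1$. So \eqref{eq:fair} gives $\sum'1/a_i\le(1+o(1))/\alpha$. By the VC bound and the concentration of $\|x\|$, we have $\sum'\kappa_i=\E K(g,g)+o(1)=m+1+o(1)$, uniformly in $\ell^*$. Cauchy--Schwarz and Lemma~\ref{lem:sample} now give
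\begin{equation}\label{eq:gauss}
\alpha(m+1)^2-o(1)\le{\sum}'\kappa_i^2a_i\le\pE\sum_J\E_x\big[\mathbf 1[\ip{x,\ell^*}\in J]\,K(y_J,\ip{x,\ell})^2\big]+o(1).
\end{equation}

\emph{An upper bound in terms of correlation.} Let $u=\ell^*/\|\ell^*\|$, $\omega=\ip{\ell,u}$ and $s=\|\ell\|^2$. Given $\ip{x,u}=g$, the variable $\ip{x,\ell}$ has law $\cN(\omega g,s-\omega^2)$. So the sum over $J$ in \eqref{eq:gauss} is a combination of the monomials $\omega^is^j$ with $i+2j\le2m$. Each of these has $\pE(\omega^is^j)^2\le1$. By dominated convergence, the coefficients tend as $\xi\to0$ to those of
\[
F(\omega,s)=\E_xK(\ip{x,u},\ip{x,\ell})^2 .
\]
By orthonormality and Fact~\ref{fact:hermite}, $F(0,s)=\sum_{j\le m}\E h_j(\sqrt s\,g)^2\le m+1$ on $[0,1]$. Hence $\pE F(0,s)\le m+1$. The polynomial $F(\omega,s)-F(0,s)$ is divisible by $\omega$, so Cauchy--Schwarz gives
\[
\alpha(m+1)^2\le m+1+C_m\sqrt{\pE\omega^2}+o(1).
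\]
For small $\xi$, we conclude that $\pE\omega^2\ge2\gamma$ for some $\gamma=\gamma(\alpha)>0$.

\emph{Rounding.} The matrix $\pE\ell\ell^\top$ has trace at most $1$, so at most $1/\gamma$ of its eigenvalues are $\gamma$ or larger. These contribute at least $\gamma$ to $\pE\omega^2$. Hence one of their unit eigenvectors $z$ has $\ip{z,u}^2\ge\gamma$. Put $h=\sqrt\gamma/2$. Then $|\ip{z,\ell^*}|\ge h$, so one of $\pm hz$ is within $\sqrt{1-h^2}$ of $\ell^*$. Output all these vectors and apply Lemma~\ref{lem:reduce}.
\end{proof}

\section{Low-Degree Lower Bounds for List-Decodable Regression}

In this section we prove Theorem~\ref{thm:lower}. We hide a direction by matching moments~\cite{DKS17}, and we reweight the labels as in~\cite{DKPPS21}. Our weight is the Hermite kernel that appears in the Gaussian algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K(y)=K_{m-1}(y,y)$ and $Z=\E K(\sqrt s\,g)$. If $s=1$, then $Z=m$. If $s=1/2$, then $Z<2\sqrt m$ by Fact~\ref{fact:hermite}. In both cases we can fix $\alpha'$ with $\alpha<\alpha'<1/Z$. Let $\nu$ have density $K/Z$ with respect to $\cN(0,s)$, and put $a(y)=\alpha'Z/K(y)$.

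\emph{Matching moments.} Consider the functional $\cL_yf=\E f(g)-a(y)f(y)$. If $\deg q<m$, then $q(y)^2\le K(y)\E q(g)^2$. Therefore
\[
\cL_yq^2\ge(1-\alpha'Z)\,\E q(g)^2,\qquad|\cL_y(tq^2)|\le C(1+|y|)\,\E q(g)^2 .
\]
By Gauss quadrature~\cite[Chapter 9]{Sch17}, a functional that is positive on all such nonzero squares agrees, up to degree $2m-1$, with a positive measure on $m$ points. Taking $q$ to be a Lagrange polynomial shows that these points have absolute value at most $C(1+|y|)$. Add an atom of mass $a(y)$ at $y$. The result is a distribution $A_y$ that matches $2m-1$ moments of $\cN(0,1)$.

\emph{The two distributions.} Under $\mathbb Q$, draw $x\sim\cN(0,I)$ and $y\sim\nu$ independently. Under $\mathbb P$, first draw a uniform unit vector $\ell^*$. For each sample, draw $y\sim\nu$ and $\ip{x,\ell^*}\sim A_y$, and let $x$ be standard Gaussian orthogonally to $\ell^*$.

The added atom is used with probability $\alpha'$. Given that it is used, $x\sim D$ and $y=\ip{x,\ell^*}$. So there are at least $\alpha n$ inliers with probability $1-o(1)$, and we count any surplus as outliers. A vector within $\eta$ of $\ell^*$ fits $\alpha n/2$ equations to within $C\eta$. Under $\mathbb Q$, for small $\eta$, no vector does so, by the VC bound and the bounded density of $\nu$. This proves the first claim.

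\emph{The advantage.} Let $c_j=\E_{y\sim\nu}(\E_{A_y}h_j)^2$. Then $c_0=1$, and $c_j=0$ for $0<j<2m$. We have $h_j(t)^2\le\E(t^2+g^2)^j/j!$, and $\nu$ is subgaussian. With the bound on the support of $A_y$, this gives $c_j\le C^j$.

Allow $f$ to have degree $r$ in the covariates and to depend arbitrarily on the labels. Expanding in Hermite polynomials of the covariates, as in~\cite{KWB19}, gives
\[
\frac{(\E_{\mathbb P}f-\E_{\mathbb Q}f)^2}{\operatorname{Var}_{\mathbb Q}f}\le\sum_{\substack{j_1,\dots,j_n\ge0\\0<J=\sum_ij_i\le r}}\E\ip{\ell,\ell'}^J\prod_ic_{j_i},
\]
where $\ell,\ell'$ are independent uniform unit vectors. We have $\E|\ip{\ell,\ell'}|^J\le(J/d)^{J/2}$. At most $\binom nl2^J$ index vectors have $l$ nonzero entries and sum $J$, and they contribute only when $J\ge2ml$. For $J\le r\le cd$, the numbers $(CJ/d)^{J/2}$ decrease geometrically in $J$. So the sum is at most
\[
\sum_{1\le l\le r}2\Big(\frac{en}l\Big)^l\Big(\frac{Cl}d\Big)^{ml}\le2\sum_{l\ge1}\Big(\frac{Cnr^{m-1}}{d^m}\Big)^l\le0.01 .\qedhere
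\]
\end{proof}

\begin{remark}[Heavy Tails with Unlimited Samples]\label{rem:heavy}
Take $s=1/2$, $\alpha\le1/3$ and $n=d^{1+\eps/2}$. Let $D'$ be uniform on the covariates that were drawn from the added atom. By Chevet's inequality~\cite[Chapter 8]{Ver18}, an $n\times d$ Gaussian matrix has $2\to2+\eps$ norm $O(\sqrt d+n^{1/(2+\eps)})$. So $D'$ has bounded moments of order $2+\eps$. By the VC bound, it is also anti-concentrated. After a constant rescaling, it satisfies the hypotheses of Theorem~\ref{thm:heavy} with $\beta=\alpha/2$.

Resampling the $n$ equations gives arbitrarily many samples from $\Lin_{D'}(\alpha,\ell^*)$. Hence any algorithm for the class in Theorem~\ref{thm:heavy}, whatever its sample size, distinguishes $\mathbb P$ from $\mathbb Q$. By Theorem~\ref{thm:lower}, polynomials need degree $cd^{1-\eps/(2m-2)}=d^{1-O(\eps\alpha^2)}$ for this task.
\end{remark}

\appendix
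\section{Test Functions for an Atom}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Put $s^2=\sigma^2/(1+\sigma^2/V)$. We first find a polynomial $P$, and a polynomial $\psi$ of degree less than $2m$ with coefficients bounded by $C$, such that
\begin{equation}\label{eq:stein}
P(z)=1,\qquad\E P(sg)^2\le\alpha/8,\qquad u\psi(u)-s^2\psi'(u)=P(u)^2-\E P(sg)^2 .
\end{equation}
If $s^2\le\alpha z^2/8$, take $P(u)=u/z$ and $\psi(u)=u/z^2$.

Otherwise $s\ge c$, and $z_0=z/s$ satisfies $|z_0|\le\sqrt{8/\alpha}\le\sqrt m$. Let $\omega=\sqrt m/20$, and let $P_0$ be the Taylor polynomial of degree $m-1$ of $\sin(\omega t)/(\omega t)$ at zero. The remainder is at most $(\omega|t|)^m/m!$ in absolute value. At $t=g-z_0$, its $L^2$ norm is at most $(3\omega\sqrt m)^m/m!\le2^{-m}$. The square of $\sin(\omega t)/(\omega t)$ has integral $\pi/\omega$, so
\[
\E P_0(g-z_0)^2\le\frac{\sqrt{2\pi}}\omega+2\cdot4^{-m}\le\frac{60}{\sqrt m}\le\frac\alpha8 .
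\]
The map $f\mapsto tf-f'$ sends $h_j$ to $\sqrt{j+1}\,h_{j+1}$. So some polynomial $\psi_0$ with bounded coefficients is sent to $P_0(t-z_0)^2-\E P_0(g-z_0)^2$. Then $P(u)=P_0(u/s-z_0)$ and $\psi(u)=\psi_0(u/s)/s$ satisfy \eqref{eq:stein}.

Now define
\[
\chi(u)=\frac{\psi(u)\,e^{-u^2/(2V)}}{1+\sigma^2/V}.
\]
Differentiating, we find
\[
u\chi-\sigma^2\chi'=e^{-u^2/(2V)}(u\psi-s^2\psi')\ge e^{-u^2/(2V)}P(u)^2-\alpha/8 .
\]
This gives the required inequality.

It remains to deconvolve. Define $\phi$ through its Fourier transform, $\hat\phi(t)=e^{bt^2/2}\hat\chi(t)$. Then $\chi(u)=\E\phi(u+\sqrt b\,g)$, and $\phi$ is an explicit polynomial times a Gaussian. The transform of $u^je^{-u^2/(2V)}$ has modulus $\sqrt{2\pi j!}\,V^{(j+1)/2}|h_j(\sqrt Vt)|e^{-Vt^2/2}$. Since $j<2m$ and $b\le V/2$,
\[
|\hat\phi(t)|\le\frac{CV^m}{1+\sigma^2/V}\,(1+\sqrt V|t|)^{2m}e^{-Vt^2/4}.
\]
By Fourier inversion, $\phi$, $\phi'$ and $\phi''$ are bounded by $CV^m/(1+\sigma^2/V)\le C\Lambda/(1+\sigma^2)$.
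\end{proof}

\end{document}
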